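\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\NP}{\textbf{NP}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\supp}{\mathit{support}}
\newcommand{\freq}{\mathit{freq}}
\newcommand{\adv}{\mathit{adv}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\QED}{\hfill Q.E.D.\medskip}

\begin{document}
\title{Approximate Inverse Frequent Itemset Mining:\\ The Exact Error Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A synthetic basket data set makes a good benchmark when it reproduces the itemset supports of real data. Wang and Wu proved that it is \NP-complete to decide whether a database of about $n$ transactions can meet $m$ given supports with additive error $O(m)$. In their hard instances this error is $O(\sqrt n)$. We find the largest error for which the problem stays hard. For every $n\ge2$, if the supports come from a database of $n$ transactions, then error $\lfloor n/2\rfloor$ can be achieved with a linear number of operations, while achieving error $\lfloor n/2\rfloor-1$ is \NP-hard. For itemsets of at most $k$ items, we show that the threshold is $n/2-\Theta(n/k)$ up to an additive constant. We also show that detecting privacy leakage is hard for every error below $\lfloor n/2\rfloor$, even for the owner of the data.
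\end{abstract}

\section{Introduction}
Algorithms for frequent itemset mining \cite{ais} behave quite differently on artificial and on real data \cite{zheng}, and real data are seldom made public. One remedy is to extract some itemsets and their supports from a real database and then build a synthetic database with the same supports. This task is called inverse frequent itemset mining. Its exact form is \NP-hard \cite{calders04,mielikainen}.

Since a benchmark need not be exact, Wang and Wu \cite{ww} allowed an error of $O(m)$ in each of $m$ supports. Their main theorem is that the problem is still \NP-complete. Their reduction uses $n=\Theta(m^2)$ transactions, so the relative error it rules out tends to zero. They also proposed rounding methods for a linear program, without a worst-case guarantee. This leaves open how small an error an efficient generator can guarantee. We answer that question exactly.

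We use the following terms. A \emph{transaction} is a subset of a finite set $\mathcal I$ of items, and a \emph{database} $\D$ is a nonempty finite multiset of transactions. For an itemset $I\subseteq\mathcal I$, the number of transactions that contain $I$ is $\supp(I,\D)$, and $\freq(I,\D)=\supp(I,\D)/|\D|$.

An \emph{instance} consists of $\mathcal I$, a \emph{target size} $n$, and a sequence of constraints $(I_1,s_1),\ldots,(I_m,s_m)$, where the $I_i$ are nonempty itemsets and $0\le s_i\le n$ are integers. Its \emph{width} is $\max_i|I_i|$. A database $\D$ is a \emph{$\Delta$-approximation} if
\[
\bigl||\D|-n\bigr|\le\Delta\qquad\mbox{and}\qquad|\supp(I_i,\D)-s_i|\le\Delta\ \mbox{ for all }i.
\]
The instance is \emph{consistent} if it has a $0$-approximation. The \emph{frequency errors} of a database of any size are the numbers $|\freq(I_i,\D)-s_i/n|$.

\medskip\noindent
ApproSUPPSAT$(\Delta)$\\
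\textit{Instance}: $n$, $\mathcal I$, and constraints as above.\\
\textit{Question}: Is there a $\Delta$-approximation?

\medskip\noindent
GapSUPPSAT$(\Delta)$\\
\textit{Instance}: The same, with the promise that it is either consistent or has no $\Delta$-approximation.\\
\textit{Question}: Is it consistent?

\medskip
The problem in \cite{ww} is ApproSUPPSAT$(O(m))$. Hardness of GapSUPPSAT$(\Delta)$ implies hardness of ApproSUPPSAT$(\Delta)$. It also implies that a $\Delta$-approximation is hard to generate from supports that were mined from a real database. We prove the following.
\begin{enumerate}
\item For every $n\ge2$, GapSUPPSAT$(\Delta)$ is \NP-hard for integers $\Delta<\lfloor n/2\rfloor$ and is in \textbf{P} for $\Delta\ge\lfloor n/2\rfloor$.
\item If the synthetic database may have any size, the threshold for the frequency error is exactly $\frac12-\frac1{2n}$. The hardness holds even for the average error.
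\item If $n$ grows with $m$, as in \cite{ww}, then error $(\frac12-\varepsilon)n$ is \NP-hard for every fixed $\varepsilon>0$.
\item For all $n\ge2$ and $k$, the threshold at width $k$ lies between $\frac{n-5}2-\frac{24n}k$ and $\lceil\frac n2-\frac n{2k}\rceil$.
\end{enumerate}
The first three results need only classical PCP theorems. The lower bound in the fourth uses the hardness of $d$-to-$1$ games with perfect completeness, proved in two 2026 preprints \cite{fmw,openai}.

Section~\ref{sec:hard} proves the lower bounds. Section~\ref{sec:alg} gives the matching generators and states the thresholds. Section~\ref{sec:priv} treats privacy, Section~\ref{sec:rel} reviews related work, and Section~\ref{sec:concl} concludes.

\section{Hardness of approximations}
\label{sec:hard}
Membership in \NP\ holds for every error. This is a direct application of a known result.

\begin{lemma}\label{lem:np}
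ApproSUPPSAT$(\Delta)\in\NP$, even when $n$ and $\Delta$ are given in binary.
\end{lemma}

\pf Eisenbrand and Shmonin \cite{es} proved that a nonnegative integer combination of vectors in $\{0,1\}^{m'}$ is also such a combination of at most $2m'\log_2(4m')$ of those vectors. Take $m'=m+1$, and represent a transaction by a $1$ followed by the indicators of the $I_i$ it contains. Every database can then be replaced by one with the same size, the same $m$ supports, and $O(m\log m)$ distinct transactions. These transactions and their multiplicities form a certificate.
\QED

Both of our reductions produce an intermediate object. A \emph{test} is a pair of equally long lists of nonempty itemsets, called \emph{high} and \emph{low}. The \emph{advantage} of a transaction $T$ is
\[
\adv(T)=\Pr[H\subseteq T]-\Pr[L\subseteq T],
\]
where $H$ and $L$ are random entries of the high and the low list. The test is \emph{$\delta$-sound} if $\adv(T)\le\delta$ for all $T$. It is \emph{$(N,C)$-complete} if there are $N$ transactions such that each high itemset lies in all but at most $C$ of them, and no low itemset lies in any of them.

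We will describe tests by two rational probability distributions, each on at most $Q$ itemsets, with $Q$ polynomial. To obtain lists, round the probabilities up or down to multiples of $1/\lceil2Q/\delta\rceil$, keeping each sum equal to $1$. This preserves completeness and turns $\delta$-soundness into $2\delta$-soundness. As $\delta$ will be arbitrary, we do not mention this step again.

\begin{lemma}\label{lem:convert}
Let a test be given, let $n\ge N$, and suppose that $s=n-C\lceil n/N\rceil\ge0$. Form the instance of target size $n$ that has a constraint $(L,0)$ for each low entry $L$ and a constraint $(H\cup\{z_H\},s)$ for each high entry $H$. Here $z_H$ is a new item used only for that entry.
\begin{enumerate}
\item If the test is $(N,C)$-complete, then the instance is consistent.
\item If the test is $\delta$-sound, then every database has average frequency error at least $(s/n-\delta)/2$, and there is no $\Delta$-approximation with $2\Delta<s-2\delta n$.
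\end{enumerate}
\end{lemma}

\pf For the first part, repeat each of the $N$ transactions $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ times, so that there are $n$ in all. Low itemsets have support $0$, and high itemsets have support at least $s$. Add $z_H$ to exactly $s$ transactions that contain $H$.

For the second part, let $\bar h$ and $\bar l$ be the mean supports in $\D$ of the two kinds of constrained itemsets. Adding $z_H$ to an itemset cannot raise its support. Summing the advantage over $\D$ therefore gives $\bar h-\bar l\le\delta|\D|$. The average frequency error is at least
\[
\frac12\Bigl(\frac sn-\frac{\bar h}{|\D|}+\frac{\bar l}{|\D|}\Bigr)\ge\frac12\Bigl(\frac sn-\delta\Bigr).
\]
A $\Delta$-approximation with $2\Delta<s$ has $|\D|\le2n$, $\bar h\ge s-\Delta$ and $\bar l\le\Delta$. Hence $s-2\Delta\le2\delta n$.
\QED

\subsection*{Itemsets of any width}
A \emph{projection game} consists of a bipartite multigraph with sides $U$ and $V$, label sets $K$ for $U$ and $\Sigma$ for $V$, and a map $\pi_e:\Sigma\to K$ for each edge $e=(u,v)$. A labeling $\lambda$ satisfies $e$ if $\pi_e(\lambda(v))=\lambda(u)$. The \emph{value} is the largest fraction of edges that a labeling satisfies.

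To draw an \emph{$r$-star}, let $u$ be the endpoint in $U$ of a uniform edge, and choose $r$ independent uniform edges $e_i=(u,v_i)$ at $u$. Each $e_i$ is then a uniform edge of the game. We write $\pi_i$ for $\pi_{e_i}$.

The next statement combines the PCP theorem \cite{almss,as}, parallel repetition \cite{raz}, and Lemma~6.9 of H{\aa}stad \cite{hastad}.

\begin{fact}\label{fact:lc}
There is an absolute constant $\alpha>0$ with the following property. For each fixed $\sigma\in(0,1/2)$ there is a polynomial-time reduction from 3SAT to projection games with $|K|,|\Sigma|\le\sigma^{-1/\alpha}$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\sigma$. Moreover, for each $v\in V$ and each nonempty $A\subseteq\Sigma$, a uniform edge $e$ at $v$ has $\E[1/|\pi_e(A)|]\le|A|^{-\alpha}$.
\end{fact}

\begin{lemma}\label{lem:wide}
For fixed $N\ge2$ and $\delta\in(0,1)$, there is a polynomial-time reduction from 3SAT to tests whose itemsets have at most $(N/\delta)^{O(1)}$ items. Satisfiable formulas give $(N,1)$-complete tests, and unsatisfiable formulas give $\delta$-sound tests.
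\end{lemma}

\pf Put
\[
b=\lceil N\ln(3/\delta)\rceil,\qquad b'=(3Nb/\delta)^{1/\alpha},\qquad \sigma=\delta/(3N^2b'^2),
\]
and take the game of Fact~\ref{fact:lc} for this $\sigma$. The items are the triples $(v,a,c)\in V\times\Sigma\times\Z_N$. Draw an $N$-star, with edges indexed by $i\in\Z_N$, and a uniform function $g:K\to\Z_N$. The high and low itemsets are
\begin{align*}
H&=\{(v_i,\,a,\,g(\pi_i(a))):i\in\Z_N,\ a\in\Sigma\},\\
L&=\{(v_i,\,a,\,g(\pi_i(a))+i):i\in\Z_N,\ a\in\Sigma\}.
\end{align*}
Each has at most $N|\Sigma|=(N/\delta)^{O(1)}$ items, and the experiment has polynomially many outcomes.

Suppose that $\lambda$ satisfies every edge. For $c\in\Z_N$, let $T_c$ contain all items except the items $(v,\lambda(v),c)$ with $v\in V$. Then $H\not\subseteq T_c$ only for $c=g(\lambda(u))$. The itemset $L$ contains $(v_i,\lambda(v_i),g(\lambda(u))+i)$ for every $i$, so it lies in no $T_c$. The test is $(N,1)$-complete.

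Now suppose that the value is at most $\sigma$, and fix a transaction $T$. Let $A_v$ be the set of labels $a$ such that $(v,a,c)\notin T$ for some $c$. For a given star, let $B_i=\pi_i(A_{v_i})$ and
\[
X_{i,\kappa}=\{c:(v_i,a,c)\notin T\mbox{ for some }a\in\pi_i^{-1}(\kappa)\}.
\]
Thus $X_{i,\kappa}\ne\emptyset$ exactly when $\kappa\in B_i$. The values $g(\kappa)$ are independent, so
\begin{align*}
\Pr_g[H\subseteq T]&=\prod_{\kappa\in K}\Bigl(1-\tfrac1N\Bigl|\bigcup_iX_{i,\kappa}\Bigr|\Bigr),\\
\Pr_g[L\subseteq T]&=\prod_{\kappa\in K}\Bigl(1-\tfrac1N\Bigl|\bigcup_i(X_{i,\kappa}-i)\Bigr|\Bigr).
\end{align*}
The advantage of $T$ is the mean, over stars, of the difference of these products. Every star falls under at least one of four cases.
\begin{enumerate}
\item The sets $B_i$ are pairwise disjoint. Then each union has at most one nonempty term, and the two products are equal.
\item Some $|B_i|\ge b$. Then the first product is at most $(1-1/N)^b\le\delta/3$.
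\item Some $i$ has $|A_{v_i}|\ge b'$ and $|B_i|<b$. By Fact~\ref{fact:lc} and Markov's inequality, such stars have probability at most $Nb\,b'^{-\alpha}=\delta/3$.
\item All $|A_{v_i}|<b'$, and $B_i\cap B_j\ne\emptyset$ for some $i\ne j$.
\end{enumerate}
To bound the last case, label each $v$ by a uniform element of $A_v$. Label each $u$ by choosing a uniform edge $e'=(u,v')$ and applying $\pi_{e'}$ to an independent uniform element of $A_{v'}$. Use an arbitrary label when the set is empty. For a fixed pair $i\ne j$, the expected fraction of satisfied edges is at least
\[
b'^{-2}\,\Pr\bigl[\,|A_{v_i}|<b',\ |A_{v_j}|<b',\ B_i\cap B_j\ne\emptyset\,\bigr].
\]
This fraction is at most $\sigma$, so case~4 has probability at most $N^2b'^2\sigma=\delta/3$. Altogether $\adv(T)\le\delta$.
\QED

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ for which the following hold.
\begin{enumerate}
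\item Fix $n\ge2$ and an integer $0\le\Delta<\lfloor n/2\rfloor$. On instances of target size $n$ and width at most $n^{c_0}$, GapSUPPSAT$(\Delta)$ is \NP-hard and ApproSUPPSAT$(\Delta)$ is \NP-complete.
\item Fix $n\ge2$ and $\varepsilon>0$. It is \NP-hard to distinguish consistent instances of target size $n$ from those on which every database, of any size, has average frequency error greater than $\frac12-\frac1{2n}-\varepsilon$.
\item Fix $\varepsilon\in(0,1/2)$. Let $n(m)\ge\lceil3/\varepsilon\rceil$ be any integer function computable in time polynomial in $m$. Then GapSUPPSAT$((\frac12-\varepsilon)n)$ is \NP-hard on instances with $m$ constraints and target size $n=n(m)$.
\end{enumerate}
\end{theorem}

\pf Combine Lemmas~\ref{lem:convert} and~\ref{lem:wide} with $C=1$. For part~1, take $N=n$ and $\delta=1/(3n)$. Then $s=n-1$ and $2\Delta\le n-2<s-2\delta n$. Membership in \NP\ is Lemma~\ref{lem:np}. For part~2, take $N=n$ and $\delta=\min\{\varepsilon,1/2\}$.

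For part~3, take $N=\lceil3/\varepsilon\rceil$ and $\delta=1/N$. The itemsets do not depend on $n$, so $n$ may be chosen after $m$ is known. We have $s-2\delta n\ge(1-4/N)n>(1-2\varepsilon)n$.
\QED

Wang and Wu discuss what happens to their theorem when $n$ is smaller than order $m^2$. Part~3 locates the transition. Fix rational constants $c,\varepsilon>0$. Then ApproSUPPSAT$(cm)$ is \NP-complete already for $n=\lceil(2+\varepsilon)cm\rceil$; the two lists can be repeated to make $m$ large enough. For $n\le2\lfloor cm\rfloor$ the answer is always yes, since we can take $\lfloor n/2\rfloor$ copies of $\mathcal I$ and $\lceil n/2\rceil$ empty transactions.

\subsection*{Itemsets of bounded width}
The itemsets above grow with the label set of the game. To obtain the right dependence on the width, we need itemsets of size $O(N)$, however small the value of the game is. A projection game is \emph{$d$-to-$1$} if every fiber $\pi_e^{-1}(\kappa)$ has exactly $d$ elements.

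\begin{fact}[{\cite[Theorem 1.6]{fmw} for $d=4$; \cite[Theorem 1.1]{openai} for $d=2$}]\label{fact:d1}
Let $d\in\{2,4\}$. For each fixed $\sigma>0$ there is a polynomial-time reduction from 3SAT to $d$-to-$1$ games with label sets of constant size. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\sigma$.
\end{fact}

We recall some standard analysis on $\Z_N^\Sigma$ with the uniform measure \cite[Chapters 8 and 10]{odonnell}. A real function has an orthogonal decomposition $f=\sum_{S\subseteq\Sigma}f^S$, where $f^S$ depends only on the coordinates in $S$ and has mean zero in each of them. The influence of a coordinate $a$ is $\Inf_a(f)=\sum_{S\ni a}\|f^S\|_2^2$. The operator $P_\tau f=\sum_S\tau^{|S|}f^S$ averages $f$ after resampling each coordinate independently with probability $1-\tau$. The general hypercontractivity theorem states that
\begin{equation}\label{eq:hyper}
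\|P_\tau f\|_q\le\|f\|_2\qquad\mbox{if }q>2\mbox{ and }0\le\tau\le(q-1)^{-1/2}N^{1/q-1/2}.
\end{equation}
So for each $\tau<1$ the inequality holds for some $q\in(2,3]$ that does not depend on $\Sigma$.

\begin{lemma}\label{lem:narrow}
For $d\in\{2,4\}$ and fixed $N\ge2$ and $\delta>0$, there is a polynomial-time reduction from 3SAT to tests whose itemsets have at most $4dN$ items. Satisfiable formulas give $(N,2d+1)$-complete tests, and unsatisfiable formulas give $\delta$-sound tests.
\end{lemma}

\pf Put $r=4N$ and $\ell=rd$. We first define two distributions for a vector $t\in\Z_N^r$.

Under $\mu_L$, choose $c\in\Z_N$ uniformly. Let $t$ be a random ordering of $3N+1$ copies of $c$ and one copy of each other element of $\Z_N$. For $i\ne i'$, the probability that $t_i=t_{i'}$ is
\[
p=\frac{3N(3N+1)}{4N(4N-1)}\in\Bigl(\frac12,1\Bigr).
\]
Under $\mu_H$, choose distinct $c,c'\in\Z_N$ uniformly. With probability $2p-1$ set every $t_i=c$. Otherwise set each $t_i$ to $c$ or $c'$ by an independent fair coin. Again $t_i=t_{i'}$ with probability $p$.

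Both distributions are invariant under all permutations of $\Z_N$. Hence $(t_i,t_{i'})$ has the same law under both. Yet $t$ takes all $N$ values under $\mu_L$, and at most two under $\mu_H$.

\medskip\noindent\textit{The test.}
Take the game of Fact~\ref{fact:d1}, with $\sigma$ to be chosen at the end. Number the elements of each fiber by $\Z_d$. The items are the pairs $(v,x)$ with $v\in V$ and $x\in\Z_N^\Sigma$.

Draw an $r$-star. We generate $\ell$ strings $x^{ij}\in\Z_N^\Sigma$, for $1\le i\le r$ and $j\in\Z_d$. The $d$ strings with the same $i$ form a \emph{group}. The restriction of $x^{ij}$ to $\pi_i^{-1}(\kappa)$ is its \emph{$\kappa$-block}. Independently for each $\kappa\in K$, do the following.
\begin{enumerate}
\item Draw $t$ from $\mu_H$ for a high itemset, or from $\mu_L$ for a low one. Independently draw a uniform $y\in\Z_N^d$.
\item Give $x^{ij}$ the $\kappa$-block $(y_{h+j}+t_i)_{h\in\Z_d}$.
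\item Pick one pair $(i,j)$ uniformly, and replace its $\kappa$-block by a fresh uniform one.
\end{enumerate}
The itemset consists of the items $(v_i,x^{ij})$. There are polynomially many outcomes. Two properties follow from the construction.
\begin{itemize}
\item[(a)] Each block is uniform, even when conditioned on the pair picked in step~3.
\item[(b)] The $\kappa$-blocks of any two groups have the same joint law under $\mu_H$ and $\mu_L$.
\end{itemize}

\noindent\textit{Completeness.}
Let $\lambda$ satisfy every edge, and put $T_c=\{(v,x):x_{\lambda(v)}\ne c\}$ for $c\in\Z_N$. Say that $x^{ij}$ \emph{shows} its entry at $\lambda(v_i)$. The itemset lies in $T_c$ exactly when no string shows $c$. All the entries shown belong to blocks for $\kappa=\lambda(u)$.

Before step~3, the $d$ strings of group $i$ show the $d$ values $y_h+t_i$, $h\in\Z_d$, in some order. Under $\mu_H$ at most $2d$ different values are shown, and step~3 adds at most one. Under $\mu_L$, for each $c$ and each $h$ there is an $i$ with $y_h+t_i=c$. So each $c$ is shown by at least $d\ge2$ strings, and it is still shown after step~3. The test is $(N,2d+1)$-complete.

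\medskip\noindent\textit{Soundness.}
Suppose that the value is at most $\sigma$, and fix $T$. Let $f_v(x)=1$ if $(v,x)\in T$, and $f_v(x)=0$ otherwise. Then $\adv(T)$ is the difference between the high and the low expectation of $\prod_{i,j}f_{v_i}(x^{ij})$. Fix $\xi\in(0,1)$, put $\rho=1-\xi$, and fix $q\in(2,3]$ such that (\ref{eq:hyper}) holds for $\tau=\sqrt\rho$. Define
\[
g_v=P_{\sqrt\rho}f_v,\qquad F_v=P_{\sqrt\rho}\,g_v=P_\rho f_v .
\]
Both take values in $[0,1]$.

We first replace $f$ by $F$, one factor at a time. Fix the star and a pair $(i,j)$, and write $f=f_{v_i}$ and $F=F_{v_i}$. Let $R$ be the set of $\kappa$ for which step~3 picks $(i,j)$. It contains each $\kappa$ independently with probability $1/\ell$. Given $R$, the string $x^{ij}$ is uniform. Its coordinates in $\pi_i^{-1}(R)$ are independent of its other coordinates and of the other strings. So for any function $G$ of the other strings with $|G|\le1$,
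\begin{align*}
\bigl|\E[(f-F)(x^{ij})\,G]\bigr|
&\le\E_R\Bigl\|\sum_{S:\ \pi_i(S)\cap R=\emptyset}(1-\rho^{|S|})f^S\Bigr\|_2\\
&\le\Bigl(\sum_S(1-1/\ell)^{|\pi_i(S)|}(1-\rho^{|S|})^2\|f^S\|_2^2\Bigr)^{1/2}\le\xi d\ell .
\end{align*}
For the last step, put $z=|\pi_i(S)|$ and use $1-\rho^{|S|}\le\xi dz$ and $z^2\exp(-z/\ell)\le\ell^2$. Replacing all $\ell$ factors in both expectations thus changes their difference by at most $2\xi d\ell^2$.

Next we change $\mu_H$ to $\mu_L$, one $\kappa$ at a time. By (a), each string is uniform in every intermediate distribution. For an edge $e=(u,v)$, let $M_{e,\kappa}$ be the operator that averages over the coordinates in $\pi_e^{-1}(\kappa)$, and let $D_{e,\kappa}$ be the identity minus $M_{e,\kappa}$. Put
\[
W_e(\kappa)=\|D_{e,\kappa}g_v\|_2^2\le\sum_{a\in\pi_e^{-1}(\kappa)}\Inf_a(g_v),
\]
and let $W_u(\kappa)$ be the mean of $W_e(\kappa)$ over the edges $e$ at $u$. We have $|D_{e,\kappa}F_v|\le1$, and $D_{e,\kappa}$ commutes with $P_{\sqrt\rho}$. Hence (\ref{eq:hyper}) gives
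\begin{equation}\label{eq:third}
\|D_{e,\kappa}F_v\|_3^3\le\|D_{e,\kappa}F_v\|_q^q\le W_e(\kappa)^{q/2}.
\end{equation}

Consider the change at $\kappa$. Write each $F_{v_i}$ as $M_{e_i,\kappa}F_{v_i}+D_{e_i,\kappa}F_{v_i}$ and expand the product into $2^\ell$ terms. The $M$-factors do not depend on the $\kappa$-blocks. If the $D$-factors of a term come from at most two groups, condition on all the other blocks. Property (b) then shows that the expectation of the term does not change.

Otherwise, choose three $D$-factors from distinct groups $i_1,i_2,i_3$, and bound the other factors by $1$. By H\"older's inequality and (\ref{eq:third}), for a fixed star the expectation of the term has absolute value at most
\[
\bigl(W_{e_{i_1}}(\kappa)\,W_{e_{i_2}}(\kappa)\,W_{e_{i_3}}(\kappa)\bigr)^{q/6}.
\]
This holds both before and after the change. The three edges are independent given $u$, and $q/6\le1$. By Jensen's inequality, the mean of this bound given $u$ is at most $W_u(\kappa)^{q/2}$. Summing over the terms and over $\kappa$, we get
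\begin{equation}\label{eq:adv}
\adv(T)\le2\xi d\ell^2+2^{\ell+1}\,\E_u\sum_\kappa W_u(\kappa)^{q/2}.
\end{equation}

It remains to bound the last sum. Since $z\rho^z\le1/\xi$ for all integers $z\ge0$,
\[
\sum_a\Inf_a(g_v)=\sum_S|S|\rho^{|S|}\|f_v^S\|_2^2\le1/\xi ,
\]
and therefore $\sum_\kappa W_u(\kappa)\le1/\xi$. So we can label the vertices independently at random, giving $v$ the label $a$ with probability at least $\xi\,\Inf_a(g_v)$, and $u$ the label $\kappa$ with probability at least $\xi W_u(\kappa)$. An edge $e=(u,v)$ is then satisfied with probability at least $\xi^2\sum_\kappa W_u(\kappa)W_e(\kappa)$. Averaging over $e$ shows that $\E_u\sum_\kappa W_u(\kappa)^2\le\sigma/\xi^2$. By H\"older's inequality,
\begin{align*}
\E_u\sum_\kappa W_u(\kappa)^{q/2}
&\le\Bigl(\E_u\sum_\kappa W_u(\kappa)\Bigr)^{2-q/2}\Bigl(\E_u\sum_\kappa W_u(\kappa)^2\Bigr)^{q/2-1}\\
&\le\xi^{-q/2}\sigma^{q/2-1}.
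\end{align*}
Choose $\xi$ so that the first term of (\ref{eq:adv}) is at most $\delta/2$. This fixes $q>2$, independently of the game. Then choose $\sigma$ so that the second term is at most $\delta/2$.
\QED

\begin{theorem}\label{thm:width}
Fix $d\in\{2,4\}$ and integers $2\le N\le n$ and $\Delta\ge0$ with
\[
2\Delta<n-(2d+1)\lceil n/N\rceil .
\]
Then GapSUPPSAT$(\Delta)$ is \NP-hard on instances of target size $n$ and width at most $4dN+1$.
\end{theorem}

\pf Combine Lemmas~\ref{lem:convert} and~\ref{lem:narrow} with $C=2d+1$ and $\delta=1/(3n)$. We have $2\Delta\le s-1<s-2\delta n$.
\QED

\section{Generating databases at the threshold}
\label{sec:alg}
Consider an instance of width at most $k$, and put $k'=\min\{n,k\}$. Let $u_i=n-s_i$ be the number of transactions that should fail to contain $I_i$. For each item $j$ put
\[
\beta(j)=\min\{u_i:j\in I_i\},
\]
with $\beta(j)=0$ if $j$ occurs in no constraint. Put $\beta_i=\max_{j\in I_i}\beta(j)$ and $\varphi(x)=\min\{n,k'x\}$.

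\begin{lemma}\label{lem:interval}
In a consistent instance, $\beta_i\le u_i\le\varphi(\beta_i)$ for every $i$.
\end{lemma}

\pf The first inequality holds because $\beta(j)\le u_i$ for each $j\in I_i$. For the second, take a $0$-approximation. A transaction without $j$ contains no itemset that includes $j$, so $j$ is absent from at most $\beta(j)$ transactions. A union bound gives $u_i\le k\beta_i$. This settles the case $\beta_i=0$. If $\beta_i\ge1$, we also have $u_i\le n\le n\beta_i$.
\QED

Both methods aim at the middle of this interval, for all constraints at once.

\subsection*{Method 1: keeping the size $n$}
Create $n$ transactions. Leave item $j$ out of the first $\lfloor(\beta(j)+\varphi(\beta(j)))/2\rfloor$ of them, and put it in the rest.

\subsection*{Method 2: doubling the size}
Create $2n$ transactions. Leave item $j$ out of the first $\beta(j)+\varphi(\beta(j))$ of them, and put it in the rest.

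\begin{theorem}\label{thm:alg}
On a consistent instance, Method~1 gives a $\lceil\frac n2-\frac n{2k'}\rceil$-approximation, and hence a $\lfloor n/2\rfloor$-approximation. Method~2 gives a database whose frequency errors are all at most $\frac12-\frac1{2k'}\le\frac12-\frac1{2n}$.
\end{theorem}

\pf The function $x+\varphi(x)$ is nondecreasing. So the number of transactions that fail to contain $I_i$ is $\lfloor(\beta_i+\varphi(\beta_i))/2\rfloor$ in Method~1, and $\beta_i+\varphi(\beta_i)$ in Method~2. By Lemma~\ref{lem:interval}, $u_i$ lies in $[\beta_i,\varphi(\beta_i)]$. Since $\beta_i\ge\varphi(\beta_i)/k'$, this interval has length at most $(1-1/k')n$. The support error in Method~1 is at most half the length, rounded up. The frequency error in Method~2 is at most half the length, divided by $n$.
\QED

\subsection*{Complexity and optimality of the methods}
Both methods use $O(|\mathcal I|+\sum_i|I_i|)$ arithmetic operations and describe the database by one integer per item. The supports of the output can be computed in the same time. So Method~1, followed by a check of its output, solves GapSUPPSAT$(\Delta)$ whenever $\Delta\ge\lceil\frac n2-\frac n{2k'}\rceil$. By part~2 of Theorem~\ref{thm:main}, the bound $\frac12-\frac1{2n}$ of Method~2 is optimal for every $n\ge2$ unless $\textbf{P}=\NP$.

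For supports, let $\Delta^*(n,k)$ be the least integer $\Delta\ge0$ such that GapSUPPSAT$(\Delta)$ is in \textbf{P} on instances of target size $n$ and width at most $k$.

\begin{theorem}\label{thm:threshold}
Assume $\textbf{P}\ne\NP$, and let $n\ge2$ and $k\ge1$. Then
\[
\Delta^*(n,k)=\lfloor n/2\rfloor\qquad\mbox{if }k\ge n^{c_0},
\]
and for every $k$,
\[
\frac{n-5}2-\frac{24n}k\ \le\ \Delta^*(n,k)\ \le\ \Bigl\lceil\frac n2-\frac n{2\min\{n,k\}}\Bigr\rceil .
\]
If $k>8n$, then $\Delta^*(n,k)\ge(n-5)/2$.
\end{theorem}

\pf The upper bounds come from Theorem~\ref{thm:alg}. The lower bound for $k\ge n^{c_0}$ is part~1 of Theorem~\ref{thm:main}. For the other bounds use Theorem~\ref{thm:width} with $d=2$. If $k>8n$, take $N=n$. If $k\le48$, the displayed lower bound is negative. In the remaining case take $N=\lfloor(k-1)/8\rfloor$. Then $2\le N\le n$ and $N\ge(k-8)/8\ge5k/48$, so
\[
\Delta^*(n,k)\ge\frac n2-\frac52\Bigl\lceil\frac nN\Bigr\rceil\ge\frac{n-5}2-\frac{24n}k .
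\]
\QED

With $d=4$, the same calculation gives the lower bound $\frac{n-9}2-\frac{80n}k$. Thus either one of \cite{fmw,openai} suffices for the order of the bound.

\section{Privacy consequences}
\label{sec:priv}
Following \cite{ww}, say that an instance \emph{discloses} a support interval for an itemset $J$, at error $\Delta$, if the support of $J$ lies in that interval in every $\Delta$-approximation with $n$ transactions. Wang and Wu showed that disclosure is co\NP-complete at error $O(m)$. An instance with no approximation discloses everything vacuously, but the owner of a real database never meets such an instance. We show that the problem is hard for the owner too, and at much larger errors.

\begin{theorem}\label{thm:priv}
Fix $n\ge2$. Given an instance of target size $n$, a $0$-approximation of it, and an item $w$, it is \NP-hard to distinguish the following cases.
\begin{enumerate}
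\item Some $0$-approximation $\D$ has $\supp(\{w\},\D)=n$.
\item For every integer $\Delta\ge0$, every $\Delta$-approximation $\D$ with $n$ transactions has $\supp(\{w\},\D)\le2\Delta+1$.
\end{enumerate}
Hence, for each integer $0\le\Delta<\lfloor n/2\rfloor$, disclosure at error $\Delta$ is co\NP-complete even when a $0$-approximation is supplied.
\end{theorem}

\pf Take the instance from part~1 of Theorem~\ref{thm:main}, with $\delta=1/(3n)$, and add a new item $w$ to every low itemset. We can always write down a $0$-approximation. Put every item of the test in all $n$ transactions, put each $z_H$ in $n-1$ of them, and put $w$ in none.

If the formula is satisfiable, add $w$ to every transaction of the database from Lemma~\ref{lem:convert}. This gives case~1.

Suppose that it is unsatisfiable, and let $\D$ be a $\Delta$-approximation with $n$ transactions. With respect to the new itemsets, a transaction containing $w$ has advantage at most $\delta$, and any other transaction has advantage at most $1$. Summing over $\D$ gives
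\[
(n-1-\Delta)-\Delta\le\delta n+n-\supp(\{w\},\D).
\]
Since $\delta n<1$, case~2 follows.

If $\Delta<\lfloor n/2\rfloor$, then $2\Delta+1\le n-1$. So the interval $[0,n-1]$ is disclosed for $\{w\}$ in case~2 and not in case~1. A database that violates the interval certifies non-disclosure.
\QED

\section{Related Work}
\label{sec:rel}
The exact inverse problem was studied by Mielik\"ainen \cite{mielikainen} and Calders \cite{calders04,calders07}. Calders also treated a bounded or constant number of transactions. Hardness of inferring a frequency from exact constraints appears in \cite{calders04,tatti}. Guzzo et al.\ \cite{guzzo} developed practical generators based on large linear programs. For the approximate problem, our starting point is the theorem of Wang and Wu \cite{ww}. We regard it as folklore that the PCP theorem raises their error to some small constant fraction of $n$.

The closest result in another field is due to Feldman \cite{feldman}, who proved that maximum agreement with monomials is \NP-hard to approximate within $2-\varepsilon$. In our terms, this concerns target frequencies $0$ and $1$, and rules out average error $\frac12-\varepsilon$ when one transaction meets almost all constraints. The remaining constraints are violated completely, and consistency of such targets is easy to decide. So that result does not cover consistent instances or the maximum error, and it gives no threshold for a given $n$. Lemma~\ref{lem:wide} follows the general plan of Feldman's reduction and of Feige's reduction to set cover \cite{feige}: the two kinds of sets look alike unless different vertices agree on a label. Our construction makes every constraint hold exactly in a database of $n$ transactions, with the high and low supports $n-1$ apart.

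The analysis in Lemma~\ref{lem:narrow} also uses established ideas. Feldman, Guruswami, Raghavendra and Wu \cite{fgrw} used pairs of distributions with matching low moments to prove hardness of learning monomials. The smoothing and replacement steps adapt Mossel's invariance argument for correlated spaces \cite{mossel}, and the decoding by influences follows \cite{kkmo}. Keeping each block uniform so as to hide a $d$-to-$1$ projection is an idea of Dinur, Mossel and Regev \cite{dmr}. The bound $u_i\le k\beta_i$ behind our generators is the one used in threshold rounding for set cover \cite{hochbaum}.

Austrin, Guruswami and H{\aa}stad \cite{agh} proved exact thresholds of a similar kind for satisfiability and hypergraph discrepancy. Ullman and Vadhan \cite{uv} showed, assuming one-way functions, that no efficient differentially private algorithm outputs synthetic data that approximately preserve all two-way marginals. Their algorithm sees the real database, and the obstacle is privacy. Our generator sees only the supports, and no privacy condition is imposed on it.

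\section{Conclusions}
\label{sec:concl}
Unless $\textbf{P}=\NP$, the least error that can be guaranteed efficiently, for supports taken from $n$ transactions, is exactly $\lfloor n/2\rfloor$. Limiting itemsets to $k$ items lowers it by $\Theta(n/k)$, up to an additive constant. A generator with a substantially better guarantee must therefore use very short itemsets or further structure in the data.

We have not determined the constant in the term $\Theta(n/k)$. Our lower bound is vacuous for small widths, including the width $2$ used in \cite{ww}, where Method~1 achieves error $\lceil n/4\rceil$. We also leave open how fast $n$ may grow with the input while the threshold remains exactly $\lfloor n/2\rfloor$.

\end{document}
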